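# A Nearly Quadratic Lower Bound for Indifference-Zone Selection in Convex Discrete Optimization via Simulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the simulation cost of finding the minimizer of an $L^\natural$-convex function of $d$ variables when it is promised to beat every other decision by $c$. Each replication returns one function value with noise level $\sigma$. Zhang, Zheng and Lavaei proved a lower bound that is linear in $d$. We prove that $\Omega(\sigma^2d^2/(c^2\log^3 d))$ replications are needed even to succeed with probability $3/4$. On $\{0,1\}^d$, the difficulty is governed by the ratio of the Lipschitz constant $L$ to $c$. For fixed confidence and $\sigma\ge c$, and up to polylogarithmic factors, the optimal cost is $d\sigma^2/c^2$ when $3\le L/c\le\frac13\log_2d$, and $d^2\sigma^2/c^2$ when $4\log_2d\le L/c\le(\log d)^{O(1)}$. The exact exponent between these regimes remains open.

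**Key words:** discrete optimization via simulation, indifference zone, submodular minimization, lower bounds

## 1. Introduction

Staffing and resource allocation problems often have integer decision variables and an objective that must be simulated. In many of them the objective is $L^\natural$-convex, possibly after a change of variables. Zhang, Zheng and Lavaei (2020a), hereafter ZZL, showed that this structure makes the simulation cost polynomial in the dimension $d$.

ZZL consider two guarantees. Probability of good selection (PGS) asks for a decision within $\epsilon$ of optimal. Probability of correct selection with indifference zone (PCS-IZ) promises that the best decision beats every other by $c$, and asks for that decision. With failure probability $\delta$, their PCS-IZ lower bound has order $dc^{-2}\log(1/\delta)$. On $\{0,1\}^d$ their upper bound has a term $d^2c^{-2}\log(1/\delta)$ and further terms cubic in $d$. They leave matching bounds to future work.

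There are reasons to expect a nearly linear answer. The standard hard instances for PGS are linear functions with coefficients of order $\epsilon/d$, and an indifference zone excludes them. A linear function with gap $c$ can be minimized one coordinate at a time. An integer-valued submodular function of polylogarithmic range also has nearly linear cost: one denoises each evaluation in the algorithm of Axelrod et al. (2020).

We show that a gap at the minimizer alone is much weaker. It can be concealed from every algorithm that uses substantially fewer than $d^2$ replications.

### 1.1. Main Results and Contributions

Let $N$ be the number of values per coordinate, let $L$ be the $\ell_\infty$-Lipschitz constant, and put $\kappa=L/c$.

**Table 1.** PCS-IZ cost in units of $\sigma^2/c^2$, for fixed $\delta\le1/4$, large $d$ and $\sigma\ge c$. Upper bounds omit factors polynomial in $\kappa$ and $\log d$.

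| Setting | Lower bound | Upper bound |
|---|---|---|
| Any $N\ge2$, $L$ unrestricted | $d^2/\log^3d$ | not studied here |
| $N=2$, $3\le\kappa\le\frac13\log_2d$ | $d$ | $d$ |
| $N=2$, $\kappa\ge4\log_2d$ | $d^2/\log^5d$ | $d^2$ |
| $N=2$, any $\kappa\ge3$ | $\max\{d,\min\{2^{\kappa/2},d^2/\log^5d\}\}$ | $\min\{d+2^\kappa d^{2/3},\,2^{\kappa/2}d,\,d^2\}$ |

The first row is the main result. It rules out any PCS-IZ bound $O(d^{2-\gamma}\sigma^2c^{-2}\log(1/\delta))$, with $\gamma>0$, that is valid for all $\delta\le1/4$. It does not determine the coefficient of $\log(1/\delta)$ in the limit $\delta\to0$.

The other rows show that on the binary cube the exponent of $d$ moves from one to two as $L/c$ passes through order $\log d$. Thus $L$, which enters only the $\delta$-independent terms of ZZL's bounds, controls the optimal exponent at fixed confidence. Section 5 shows that the situation is different when a replication also evaluates all neighboring decisions with small bias.

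### 1.2. Literature Review

The indifference-zone formulation is due to Bechhofer (1954). Zhang et al. (2020b) reduce the dependence of ZZL's algorithms on $L$, at a cost at least cubic in $d$. For noisy submodular minimization without a gap, Ito (2019) proves expected error $O(d^{3/2}/\sqrt T)$ after $T$ evaluations and a lower bound $\Omega(d/\sqrt T)$. See Shamir (2013) for related lower bounds.

For general convex functions, recent bounds include those of Rajaraman and Han (2026) and Bakhtiari et al. (2026), and subcubic rates are reported in arXiv:2612.49284. Lower bounds for that larger class do not automatically apply to $L^\natural$-convex functions with a gap.

Our construction uses the rank functions with which Goemans et al. (2009) and Svitkina and Fleischer (2011) hide a set. Here they serve to conceal the indifference zone.

Our search tree builds on the two-round algorithm of Chakrabarty et al. (2023), which uses $d^{O(M)}$ exact evaluations for integer-valued functions of range $M$. Two-sided marginal tests appear in Iyer et al. (2013). We also use randomized smoothing (Flaxman et al. 2005, Chakrabarty et al. 2023) and the Frank–Wolfe method. The $d^2$ upper bound follows from these standard ideas. The new upper bounds are the two subquadratic ones.

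### 1.3. Notation

We write $V=[d]$ and identify subsets with indicator vectors. We use $S+i$ and $S-i$ for insertion and deletion, and $y(S)=\sum_{i\in S}y_i$. Unmarked logarithms are natural. The relation $A\lesssim B$ means $A\le C(\kappa\log d)^CB$ for an absolute constant $C$. Throughout, $d$ exceeds an absolute constant.

## 2. Model and Framework

The feasible set is $\mathcal X=\{0,\dots,N-1\}^d$. A replication at $x$ returns $f(x)$ plus independent, centered, $\sigma^2$-sub-Gaussian noise.

**Assumption 1.** The objective is $L^\natural$-convex:
$$f(x)+f(y)\ge f(\lceil (x+y)/2\rceil)+f(\lfloor (x+y)/2\rfloor),\qquad x,y\in\mathcal X.$$

**Assumption 2.** There is an $x^*$ with $f(x)\ge f(x^*)+c$ for all $x\neq x^*$.

These assumptions define the class $\mathcal{MC}_c$. When $N=2$, Assumption 1 is submodularity, and we write $R$ for the minimizing set. ZZL's Lipschitz assumption then reads $\max f-\min f\le L$. It defines a subclass $\mathcal{MC}_{c,L}$, and we take $\kappa=L/c\ge1$.

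**Definition 1.** The cost $T(\delta,\mathcal M)$ is the infimum, over sequential randomized algorithms that return $x^*$ with probability at least $1-\delta$ on every model in $\mathcal M$, of the worst-case expected number of replications. Algorithms know the parameters of the class.

## 3. Algorithms and Simulation Costs on the Binary Cube

Let $N=2$ and rescale so that $c=1$. By subtracting an independent replication at $\emptyset$, we may assume $f(\emptyset)=0$. Put $s^2=1+\sigma^2$.

We first describe a short list of candidates for $R$. Fix $\xi\in(0,1/2)$ and let $D=\lfloor\kappa/(1-2\xi)\rfloor$. A *table* consists of estimates $\hat f(S)$ for all sets with $|S|\le D+1$ or $|V\setminus S|\le D+1$. It is *accurate* if every error is at most $\xi/2$.

A *node* is a pair $(P,Q)$ of disjoint sets with $|P|+|Q|\le D$. It represents the guess that $P\subseteq R$ and $Q\cap R=\emptyset$. An element $i\notin P\cup Q$ is

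- *accepted* if $\hat f(P+i)-\hat f(P)<1-\xi$;
- *rejected* if $\hat f(V\setminus(Q+i))-\hat f(V\setminus Q)<1-\xi$;
- *open* if it is neither.

The node's *candidate* consists of $P$ and the accepted elements. The *tree on* $B\subseteq V$ starts from $(\emptyset,\emptyset)$. At a node of depth less than $D$ that has an open element in $B$, it takes the first such $i$ and creates the children $(P+i,Q)$ and $(P,Q+i)$.

**Lemma 1.** If the table is accurate, one of the at most $2^D$ leaves has a candidate $Y$ with $Y\cap B=R\cap B$.

Computing every candidate in full would take about $2^Dd$ table entries. We instead compare candidates on a random sample of coordinates, using a smooth surrogate for $f$. Set
$$\varepsilon_0=\frac1{20},\quad r=\frac{\varepsilon_0}{2\kappa(1+\log d)},\quad h=\frac{\varepsilon_0r}{8\kappa},\quad J=\Big\lceil \frac1h\log\frac{2\kappa}{\varepsilon_0}\Big\rceil,\quad q=\frac1{28J}.$$
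Let $\tilde f$ be the Lovász extension of $f$ to $\mathbb R^d$. Define $\phi(x)=\mathbb E\tilde f(x+r\zeta)$, where the $\zeta_i$ are independent with density $e^{-|t|}/2$.

**Lemma 2.** The following properties hold.

(i) $\phi$ is convex and $\tilde f\le\phi\le\tilde f+\varepsilon_0$.

(ii) For each $x$ there are weights $w_i\ge|\partial_i\phi(x)|$ with $\sum_iw_i\le2\kappa$ such that, whenever $\|v\|_\infty\le t\le r/2$,
$$|\phi(x+v)-\phi(x)-\langle\nabla\phi(x),v\rangle|\le\frac{4t}r\sum_iw_i|v_i|.$$

(iii) For $x\in[0,2]^d$, four replications give an unbiased estimate of $\phi(x)$ with second moment $\lesssim s^2$. They also give, for every $u$, an unbiased estimate of $\langle\nabla\phi(x),u\rangle$ with second moment $\lesssim s^2\|u\|_2^2$.

Put $\Lambda=\log(4(2d+1)^{\kappa+1}/q)$ and $C_0=10\kappa\Lambda/\varepsilon_0^2$.

**Algorithm 1 (search direction).** The inputs are $x\in[0,1]^d$ and $\rho\in[1/d,1]$. Write $y=\nabla\phi(x)$.

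1. Compute estimates $\hat y_i$ of all $y_i$ to within $\rho/C_0$.
2. Put each $i$ in $B$ independently with probability $\pi_i=\min\{1,\rho+C_0|\hat y_i|\}$. Set $\omega_i=\mathbf 1\{i\in B\}/\pi_i$. Return $\emptyset$ if $|B|>(2\rho d+2\kappa C_0)/q$ or $\|\omega\|_2^2>d/(\rho q)$.
3. Build the tree on $B$ with $\xi=1/(4\kappa)$, simulating table entries only when they are read.
4. For each leaf candidate $Y$, estimate $\lambda(Y)=\sum_{i\in Y}\omega_iy_i$ to within $2\varepsilon_0$. This requires only $Y\cap B$.
5. Compute in full, and return, the candidate with the smallest estimate.

**Lemma 3.** With probability at least $1-7q$, Algorithm 1 returns $Y$ with $y(Y)\le y(R)+6\varepsilon_0$. Its cost is
$$\lesssim s^2\big(d+2^\kappa\rho d+\min\{d/\rho,\ 2^\kappa/\rho^2\}\big).$$

**Algorithm 2 (selection).** Start from $x=0$. Repeat $J$ times: obtain a set $Y$ with the guarantee of Lemma 3 and replace $x$ by $(1-h)x+h\mathbf 1_Y$. Return $\{i:x_i>1/2\}$.

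**Theorem 1.** Let $N=2$ and $\delta\le1/4$. In the original units,
$$T(\delta,\mathcal{MC}_{c,L})\lesssim\Big(1+\frac{\sigma^2}{c^2}\Big)\min\{d+2^\kappa d^{2/3},\ 2^{\kappa/2}d,\ d^2\}\log\frac1\delta.$$

The proofs for this section are in EC.1.

## 4. Lower Bound on Expected Simulation Cost

We return to general $c$. Suppose first that $d=2n$, and pair $i$ with $n+i$. For $\theta\in\{\pm1\}^n$, let $R=R_\theta$ contain $i$ if $\theta_i=1$ and $n+i$ otherwise. For an integer $1\le K\le n$, define
$$b_A(S)=\min\{K,\ |S|,\ K-1+|S\setminus A|\},\qquad \eta=\frac{c(K-1)}n,$$
$$f_\theta(S)=c\,b_R(S)+c\,b_{V\setminus R}(V\setminus S)+\eta\,|S\triangle R|.$$
The last term makes $R$ optimal but is slow to learn. The first two terms create the gap.

**Lemma 4.** The function $f_\theta$ is submodular, has minimizer $R$ with gap at least $c$, and has range at most $2cK$. For every $N\ge2$, the extension
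$$x\mapsto f_\theta(\operatorname{supp}x)+2c\sum_i(x_i-1)_+$$
is $L^\natural$-convex on $\mathcal X$, with the same minimizer and gap at least $c$.

Call $S$ *revealing* if $S\subseteq R$ and $|S|\ge K$, or if $V\setminus S\subseteq V\setminus R$ and $|V\setminus S|\ge K$. On all other sets, $f_\theta$ equals
$$f^0_\theta(S)=c\min\{K,|S|\}+c\min\{K,d-|S|\}+\eta\,|S\triangle R|.$$
On revealing sets the two functions differ by at most $2c$. So an algorithm can see the gap only by naming $K$ elements on the same side of $R$. The next lemma shows that adaptivity helps little with this.

**Lemma 5.** Let $\theta$ be uniform and let replications have law $\mathcal N(f^0_\theta(S),\sigma^2)$. Let $\alpha\in(0,1]$ and
$$m\le\frac{\sigma^2}{c^2}\cdot\frac{\alpha^2n^2}{32K^2(K+\log d)}.$$
Any set chosen after at most $m$ adaptive replications is revealing with probability at most $p=3\cdot2^{-K}e^{\alpha K}$.

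**Theorem 2.** There is an absolute constant $c_0>0$ such that the following hold for $\delta\le1/4$, even with Gaussian noise.

(i) For every $N\ge2$,
$$T(\delta,\mathcal{MC}_c)\ge c_0\frac{\sigma^2d^2}{c^2\log^3d}.$$

(ii) For $N=2$ and $\kappa\ge3$,
$$T(\delta,\mathcal{MC}_{c,L})\ge c_0\frac{\sigma^2}{c^2}\max\Big\{d,\ \min\Big\{2^{\kappa/2},\frac{d^2}{\log^5d}\Big\}\Big\}.$$

The proofs are in EC.2. Like ZZL's Theorem 6, part (i) places no restriction on $L$. Its instances have $L=O(c\log d)$ when $N=2$, and $L=O(cd)$ otherwise.

Theorems 1 and 2 together give the following.

**Corollary 1.** Let $N=2$ and $\sigma\ge c$, and fix $\delta\le1/4$. Up to factors polylogarithmic in $d$, the cost $T(\delta,\mathcal{MC}_{c,L})$ is $d\sigma^2/c^2$ for $3\le\kappa\le\frac13\log_2d$, and $d^2\sigma^2/c^2$ for $4\log_2d\le\kappa\le(\log d)^{O(1)}$.

## 5. Simulation Costs with Gradient Information

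In ZZL's first-order model, one replication at $x$ estimates $f(x')-f(x)$ for every feasible $x'=x\pm\mathbf 1_S$. Each estimate has relative bias at most $a$ and is $\sigma^2$-sub-Gaussian. The estimates may be arbitrarily correlated. When $\kappa$ is polylogarithmic and the bias is small, the gap now saves almost a factor of $d$.

**Theorem 3.** Consider the first-order model with $N=2$ and $\delta\le1/4$.

(i) If $a\kappa\le1/16$, PCS-IZ on $\mathcal{MC}_{c,L}$ is achievable with $O((1+\sigma^2/c^2)(\kappa\log d+\log(1/\delta)))$ replications.

(ii) PGS requires $\Omega(d\sigma^2/\epsilon^2)$ expected replications, even for $a=0$ and linear objectives with $L=4\epsilon$.

The proof is in EC.3. Part (ii) is a standard argument, included for comparison. It also shows that the $\delta$-independent term in ZZL's Theorem 7 must depend on $d$. Their coefficient of $\log(1/\delta)$ is unaffected.

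## 6. Conclusion

At fixed confidence, an indifference zone does not prevent a nearly quadratic cost in the dimension. On the binary cube, with $\sigma\ge c$, a ratio $L/c$ of order $\log d$ separates nearly linear from nearly quadratic cost. We have not determined the exponent for $\frac13\log_2d<L/c<4\log_2d$, and our algorithms cover only $N=2$.

# Supplementary Material: Proofs of Statements

## EC.1. Proofs in Section 3

We estimate means by the median of means. For a variable with second moment $v$, error $t$ with failure probability $q'$ takes $O((1+v/t^2)\log(1/q'))$ samples. The same samples can serve several variables, by a union bound. Note that $1/r$, $1/h$, $J$, $1/q$, $\Lambda$ and $C_0$ are all $\lesssim1$.

### EC.1.1. Proof of Lemma 1

Follow the path on which $P\subseteq R$ and $Q\cap R=\emptyset$. For $i\notin P\cup Q$, submodularity and the gap give
$$f(P+i)-f(P)\ge f(R+i)-f(R)\ge1\quad\text{if } i\notin R,$$
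$$f(V\setminus(Q+i))-f(V\setminus Q)\ge f(R-i)-f(R)\ge1\quad\text{if } i\in R.$$
Hence accepted elements lie in $R$ and rejected elements do not.

Let $\Psi=f(P)+f(V\setminus Q)-2f(R)\ge0$. The set $Z=P\cup(V\setminus(R\cup Q))$ satisfies $Z\cap R=P$ and $Z\cup R=V\setminus Q$. Submodularity gives $\Psi\le f(Z)-f(R)\le\kappa$.

Adding an open element to $P$ or to $Q$ raises $\Psi$ by at least $1-2\xi$. If the leaf of our path had an open element in $B$, its depth would be $D$. One more correct step would then give $\Psi\ge(D+1)(1-2\xi)>\kappa$, a contradiction. So at this leaf every element of $B\setminus(P\cup Q)$ is accepted or rejected, and correctly so. ∎

### EC.1.2. Proof of Lemma 2

For $z$ with distinct coordinates, $\tilde f$ has gradient
$$g_i(z)=f(A_i(z)+i)-f(A_i(z)),\qquad A_i(z)=\{j:z_j>z_i\}.$$
The function $\tilde f$ is convex, and $g(S)\le f(S)$ for all $S$, with equality at $S=V$ (Fujishige 2005). Taking $S=\{i:g_i>0\}$ gives $\|g\|_1\le2f(S)-f(V)\le2\kappa$.

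(i) Convexity and $\phi\ge\tilde f$ follow from the convexity of $\tilde f$. Also $\phi-\tilde f\le2\kappa r\,\mathbb E\|\zeta\|_\infty\le2\kappa r(1+\log d)=\varepsilon_0$.

(ii) We have $\nabla\phi(x)=\mathbb Eg(x+r\zeta)$. Put $w_i=\mathbb E|g_i(x+r\zeta)|$. If $\|v\|_\infty\le t$, then
$$A_i(z+2te_i)\subseteq A_i(z+v)\subseteq A_i(z-2te_i).$$
By diminishing marginal values, $\partial_i\phi(x+v)$ lies between $\partial_i\phi(x-2te_i)$ and $\partial_i\phi(x+2te_i)$.

Shifting one coordinate by $\pm2t$ multiplies the density of $x+r\zeta$ by a factor in $[e^{-2t/r},e^{2t/r}]$. Therefore
$$|\partial_i\phi(x+v)-\partial_i\phi(x)|\le(e^{2t/r}-1)w_i\le\frac{4t}rw_i.$$
Integrating along the segment from $x$ to $x+v$ proves (ii).

(iii) With $z_-=\min_iz_i$ and $z_+=\max_iz_i$,
$$\tilde f(z)=z_-f(V)+\int_{z_-}^{z_+}f(\{i:z_i>t\})\,dt.$$
Drawing $t$ uniformly and simulating both sets gives an unbiased estimate $\Phi(z)$ with second moment $\lesssim s^2\|z\|_\infty^2$. Use $\Phi(x+r\zeta)$ for $\phi(x)$.

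Differentiating the density shows that $r^{-1}\Phi(x+r\zeta)\langle\operatorname{sgn}\zeta,u\rangle$ is unbiased for $\langle\nabla\phi(x),u\rangle$. The moment bounds follow because $\|x+r\zeta\|_\infty\le2+r\|\zeta\|_\infty$, $\mathbb E\|\zeta\|_\infty^2=O(\log^2d)$, and the signs of $\zeta$ are independent of its magnitudes. ∎

### EC.1.3. Proof of Lemma 3

Here $D\le\kappa+1$. Regard the whole table as drawn in advance, independently of everything else. It has at most $2(d+1)^{D+1}$ entries, so a cost $\lesssim s^2$ per entry makes it accurate with probability $1-q$. By Lemma 2(iii), Step 1 succeeds with probability $1-q$ at cost $\lesssim s^2/\rho^2$. Condition on the table and on $\hat y$, and assume both successes.

**Sampling error.** Let $\mathcal Y$ consist of $R$ and the candidates of all nodes, whether or not they occur in the tree. This family does not depend on $B$ and has at most $2(2d+1)^{\kappa+1}$ members.

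For each $i$, either $\pi_i=1$ or $\pi_i\ge C_0|y_i|$. So $\lambda(Y)-y(Y)$ is a sum of independent centered terms bounded by $1/C_0$, with total variance at most $2\kappa/C_0$. By Bernstein's inequality, its absolute value exceeds $\varepsilon_0$ with probability at most $2e^{-\Lambda}$. Thus, with probability at least $1-q$,
$$|\lambda(Y)-y(Y)|\le\varepsilon_0\qquad\text{for all }Y\in\mathcal Y.$$

Moreover,
$$\mathbb E|B|\le2\rho d+2\kappa C_0,\qquad \mathbb E\|\omega\|_2^2\le d/\rho,\qquad \mathbb E\sum_i\omega_iw_i\le2\kappa.$$
By Markov's inequality, with probability at least $1-3q$, Step 2 does not stop and $\sum_i\omega_iw_i\le2\kappa/q$.

**Implementing Step 4.** Let $u_Y$ equal $\omega$ on $Y$ and zero elsewhere, so that $\lambda(Y)=\langle y,u_Y\rangle$. There are two methods, each with total failure probability at most $q$.

The first applies Lemma 2(iii) to all $u_Y$ with shared samples. It costs $\lesssim s^2d/\rho$.

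The second takes $t=\varepsilon_0rq/(8\kappa)$ and $v=t\rho u_Y$, so that $\|v\|_\infty\le t$. Lemma 2(ii) gives
$$\Big|\frac{\phi(x+v)-\phi(x)}{t\rho}-\lambda(Y)\Big|\le\frac{4t}r\sum_i\omega_iw_i\le\varepsilon_0.$$
Estimating this quotient to within $\varepsilon_0$ costs $\lesssim s^2/\rho^2$ per leaf. We use the cheaper method.

**Correctness and cost.** By Lemma 1, some leaf has $\lambda(Y)=\lambda(R)$, so its estimate is at most $y(R)+3\varepsilon_0$. Every leaf's estimate is at least $y(Y)-3\varepsilon_0$. This proves the guarantee, with total failure probability at most $7q$.

Step 3 reads $O(2^\kappa(|B|+1))\lesssim2^\kappa\rho d$ entries, and Step 5 reads $O(d)$. The cost of Step 1 is dominated by either bound for Step 4. ∎

### EC.1.4. Proof of Theorem 1

With probability at least $1-7qJ=3/4$, every direction satisfies the guarantee of Lemma 3. Let $E_j=\phi(x^j)-\phi(\mathbf 1_R)$, where $x^j$ is the $j$th iterate. Convexity gives
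$$\langle\nabla\phi(x^j),\mathbf 1_Y-x^j\rangle\le-E_j+6\varepsilon_0.$$
Lemma 2(ii) then gives
$$E_{j+1}\le(1-h)E_j+6h\varepsilon_0+\frac{8\kappa h^2}r=(1-h)E_j+7h\varepsilon_0.$$
Since $E_0\le2\kappa$, we obtain $E_J\le8\varepsilon_0$. By Lemma 2(i), $\tilde f(x^J)-f(R)\le9\varepsilon_0<1/2$.

For $x\in[0,1]^d$, the gap implies
$$\tilde f(x)-f(R)=\int_0^1\big[f(\{i:x_i>t\})-f(R)\big]\,dt\ge\|x-\mathbf 1_R\|_\infty.$$
So rounding returns $R$. The most frequent answer among $O(\log(1/\delta))$ independent runs is correct with probability at least $1-\delta$.

It remains to choose how directions are computed.

- Taking $\rho=d^{-1/3}$ in Lemma 3 gives the term $d+2^\kappa d^{2/3}$.
- When $\kappa\le2\log_2d$, taking $\rho=2^{-\kappa/2}$ gives $2^{\kappa/2}d$. For larger $\kappa$ this term exceeds $d^2$.
- For any $\kappa$, we may instead estimate every $y_i$ to within $\varepsilon_0/d$, at cost $\lesssim s^2d^2$. The set $Y=\{i:\hat y_i<0\}$ then satisfies $y(Y)\le y(R)+2\varepsilon_0$. ∎

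## EC.2. Proofs in Section 4

### EC.2.1. Proof of Lemma 4

We can write
$$b_A(S)=\min\{K,\ |S\setminus A|+\min(|S\cap A|,K-1)\}.$$
This is a truncation of a nondecreasing submodular function, so it is submodular. Complementing the argument preserves submodularity, and $|S\triangle R|$ is modular. Hence $f_\theta$ is submodular.

Put $u=|S\cap R|$. Since $\eta\le c$ and $\eta n=c(K-1)$,
$$c\,b_R(S)+\eta(n-u)\ge c\min(u,K-1)+\eta(n-u)+c\mathbf 1\{S\not\subseteq R\}\ge c(K-1)+c\mathbf 1\{S\not\subseteq R\}.$$
Adding the same inequality for the complements gives
$$f_\theta(S)\ge2c(K-1)+c\mathbf 1\{S\not\subseteq R\}+c\mathbf 1\{S\not\supseteq R\}.$$
Since $f_\theta(R)=2c(K-1)$, the gap is at least $c$. Also $f_\theta\le2cK+2c(K-1)$, which bounds the range.

For the extension, take $x,y\in\mathcal X$ and let
$$I=\{i:\min(x_i,y_i)=0,\ \max(x_i,y_i)\ge2\}.$$
The upper midpoint has support $\operatorname{supp}x\cup\operatorname{supp}y$. The lower midpoint has support $(\operatorname{supp}x\cap\operatorname{supp}y)\cup I$.

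Adding an element raises $f_\theta$ by at most $c+\eta\le2c$. By submodularity, passing to the midpoints therefore raises the sum of the two $f_\theta$ terms by at most $2c|I|$. Because $\sum_i(x_i-1)_+=\sum_ix_i-|\operatorname{supp}x|$, it lowers the sum of the two penalties by exactly $2c|I|$. This proves $L^\natural$-convexity.

Finally, any $x\ne\mathbf 1_R$ either has support other than $R$ or has penalty at least $2c$. ∎

### EC.2.2. Proof of Lemma 5

Let $a_i(S)=\mathbf 1\{i\in S\}-\mathbf 1\{n+i\in S\}$. Then
$$|S\triangle R_\theta|=n-\sum_i\theta_ia_i(S).$$
Suppose that $t\le m$ replications are made, at $S_1,\dots,S_t$, with standardized noises $z_1,\dots,z_t$. Define
$$\beta^2=\frac{\eta^2m}{\sigma^2}\le\frac{\alpha^2}{32(K+\log d)},\qquad Z_i=\frac\eta\sigma\sum_{j\le t}a_i(S_j)z_j.$$
Each $Z_i$ is a Gaussian martingale transform with coefficients bounded by $\eta/\sigma$, so it is $\beta^2$-sub-Gaussian. The event $G=\{\max_i|Z_i|\le\alpha/4\}$ thus fails with probability at most
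$$2ne^{-\alpha^2/(32\beta^2)}\le2^{-K}.$$

Let $\ell_\theta$ be the likelihood of the history, and let $\theta^A$ be $\theta$ with the signs in $A$ flipped. This flip changes the $j$th mean by $\Delta_j=2\eta\sum_{i\in A}\theta_ia_i(S_j)$. On $G$, for every $|A|\le K$,
$$\log\frac{\ell_\theta}{\ell_{\theta^A}}=\sum_j\Big(\frac{\Delta_j^2}{2\sigma^2}-\frac{z_j\Delta_j}\sigma\Big)\le2K^2\beta^2+2K\max_i|Z_i|\le\alpha K.$$

Now fix the history, including the algorithm's randomness, and hence the chosen set $S$. If $|S|\ge K$, take its first $K$ elements. If two of them form a pair, $S\subseteq R_\theta$ is impossible. Otherwise let $I$ be the set of their $K$ pair indices. Every $\theta$ for which $S\subseteq R_\theta$ and $G$ holds satisfies
$$\ell_\theta\le e^{\alpha K}2^{-K}\sum_{A\subseteq I}\ell_{\theta^A}.$$
All such $\theta$ agree on $I$, so the vectors $\theta^A$ are distinct as $\theta$ and $A$ vary. The posterior is proportional to $\ell_\theta$. Hence the posterior probability that $S\subseteq R$, $|S|\ge K$ and $G$ all hold is at most $e^{\alpha K}2^{-K}$.

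The same argument applies to the complements. Adding the probability that $G$ fails proves the lemma. ∎

### EC.2.3. Proof of Theorem 2

If $d$ is odd, we use the construction on $d-1$ coordinates and add $cx_d$. This preserves $L^\natural$-convexity and the gap, and on the binary cube it adds $c$ to the range. This term and the penalty in Lemma 4 are known to the algorithm. So it suffices to consider replications of $f_\theta$ on sets, with $\theta$ uniform.

We use two standard facts.

- Suppose an algorithm succeeds with probability at least $3/4$, but stops successfully within $\lfloor M\rfloor$ replications with probability at most $1/4$. Then its expected cost is at least $M/2$.
- (Fano's inequality.) Suppose each fixed answer is acceptable with prior probability at most $p_0$. Then an answer based on data $H$ is acceptable with probability at most $(I(\theta;H)+\log2)/\log(1/p_0)$.

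**Step 1: a general bound.** Choose $K$ and $\alpha$ with $p=3\cdot2^{-K}e^{\alpha K}\le1/8$. Set
$$M=\frac{\sigma^2}{c^2}\min\Big\{\frac1{64p},\ \frac{\alpha^2n^2}{32K^2(K+\log d)}\Big\},\qquad m=\lfloor M\rfloor.$$
Run the algorithm for exactly $m$ replications, padding with dummy replications if it stops early. Let $\mathbb P$ and $\mathbb Q$ be the joint laws of $\theta$ and the history under $f_\theta$ and $f^0_\theta$, respectively. The chain rule and Lemma 5 give
$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)=\sum_{j\le m}\frac{\mathbb E_{\mathbb Q}\big(f_\theta(S_j)-f^0_\theta(S_j)\big)^2}{2\sigma^2}\le\frac{2c^2mp}{\sigma^2}\le\frac1{32}.$$
By Pinsker's inequality, the total variation distance is at most $1/8$.

The set $R$ is itself revealing. By Lemma 5, the algorithm returns it within $m$ replications with $\mathbb Q$-probability at most $p$. Its $\mathbb P$-probability of doing so is therefore at most $1/4$, and the expected cost is at least $M/2$.

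**Step 2: part (i).** Take $K=\lceil4\log_2d\rceil$ and $\alpha=\frac12\log2$. Then $p\le3/d^2$, and $M=\Omega(\sigma^2d^2/(c^2\log^3d))$.

**Step 3: the linear term of part (ii).** Take $K=1$, which is allowed because $\kappa\ge3$. Then $0\le f_\theta\le2c$. Comparison with $\mathcal N(c,\sigma^2)$ shows that each replication carries at most $c^2/(2\sigma^2)$ nats about $\theta$.

For $M=n\sigma^2/(8c^2)$, Fano's inequality bounds the probability of success within $\lfloor M\rfloor$ replications by
$$\frac{n/16+\log2}{n\log2}\le\frac14.$$
So the cost is $\Omega(d\sigma^2/c^2)$.

**Step 4: the remaining term.** Take
$$K=\min\{\lfloor(\kappa-1)/2\rfloor,\ \lceil2\log_2d\rceil\}.$$
The range is at most $(2K+1)c\le L$, and $2^K\ge\min\{2^{\kappa/2}/3,\ d^2\}$. If $2^K\le d$, Step 3 already suffices. Otherwise take $\alpha=1/K$, so that $p=3e\,2^{-K}\le1/8$. Step 1 gives a cost of
$$\Omega\Big(\frac{\sigma^2}{c^2}\min\Big\{2^{\kappa/2},\ \frac{d^2}{\log^5d}\Big\}\Big).\qquad∎$$

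## EC.3. Proof of Theorem 3

(i) Rescale so that $c=1$. A replication at $x=0$ estimates every $f(S)-f(\emptyset)$ with bias at most $a\kappa\le1/16$. Take $\xi=1/4$, so that $D\le2\kappa$.

By a union bound, one batch of the stated size makes all $d^{O(\kappa)}$ table entries accurate with probability $1-\delta/2$. Lemma 1 with $B=V$ then gives at most $4^\kappa$ candidates, one of which is $R$. An independent batch estimates all their values to within $1/8$ with probability $1-\delta/2$. The best estimated candidate is $R$.

(ii) Let $f(x)=(4\epsilon/d)\langle\theta,x\rangle$, with $\theta$ uniform on $\{\pm1\}^d$. Each replication draws $z\sim\mathcal N(0,I_d)$ and reports values and differences of
$$x\mapsto\big\langle 4\epsilon\theta/d+\sigma z/\sqrt d,\ x\big\rangle.$$
Every reported number is unbiased and has variance at most $\sigma^2$. A replication carries at most $8\epsilon^2/\sigma^2$ nats about $\theta$.

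An $\epsilon$-optimal answer gets at most $d/4$ signs wrong. For a fixed answer this has prior probability at most $e^{-d/8}$. With $M=d\sigma^2/(512\epsilon^2)$, Fano's inequality bounds the probability of success within $\lfloor M\rfloor$ replications by $1/8+8(\log2)/d\le1/4$. The expected cost is therefore at least $M/2$. ∎
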